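# The Boundary of Post-Processed Posteriors for Symmetric Convex Covariance Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider Bayesian inference of structured Gaussian covariance matrices with eigenvalues in a fixed positive interval. We ask when draws from the conjugate inverse-Wishart posterior, with a scalar prior scale, can be post-processed into a minimax procedure. Our main result covers every closed convex class that contains the scalar matrices of the interval and is symmetric about the middle one. It holds for every seminorm loss, with no relation between the dimension $p$ and the sample size $n$. We characterize the minimax risk, up to a factor of order $\log(2p)$, by a linear program, whose solution defines a projection of the posterior draws. The projected posterior is minimax up to the same factor and an additive term, which is of order $1/n$ under the spectral norm and the default prior. For unitarily invariant norms, no post-processing function can remove this term. Consequently, post-processing the default posterior is suboptimal for banded Toeplitz covariances in high dimensions. For arbitrary classes, we prove a corresponding upper bound under the Frobenius norm and show that it fails for general seminorms.

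## 1 Introduction

In this paper, we study how much accuracy is lost when structure is imposed on a covariance matrix after the posterior has been computed. A post-processed posterior is the distribution of $f(\Sigma)$, where $\Sigma$ is drawn from the unrestricted inverse-Wishart posterior and $f$ maps into the structured class. It is related to the posterior projections of Dunson and Neelon (2003) and Patra and Dunson (2018).

Lee, Lee and Lee (2020) proposed the method for $k$-banded covariances. In the P-risk framework of Lee and Lee (2018), they proved that banding the draws is minimax under the squared spectral norm up to a factor $(\log k)^2$. Sparse covariances (Lee and Lee 2021) and conditional mean operators of bandable covariances (Lee, Lee and Lee 2021) were treated later. Each of these results needs a post-processing function and a lower bound designed for one class and one loss. Lee, Lee and Lee (2020) closed by asking where the theoretical validity of the method ends.

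A general answer meets two difficulties. The first is that $f$ sees one posterior draw and not the data. We will show that, in high dimensions, a draw can be almost uninformative about quantities that the data determine accurately.

The second is that the benchmark is usually unknown. Minimax risks over convex sets are described by a modulus of continuity for linear functionals (Donoho and Liu 1991), and by local entropy for Hellinger or Euclidean losses (Birgé 1983; Neykov 2023). Ma and Wu (2015) obtained rates under all unitarily invariant norms for several specific classes, including unrestricted covariances. Juditsky and Nemirovski (2020) proved that minimum-distance estimators are nearly minimax for particular families of sets and norms. We are not aware of a description that covers all symmetric convex sets and all norms.

We resolve both difficulties, up to a logarithmic factor, for the symmetric convex classes of Definition 2.1. Let $R_n$ be the minimax root mean squared risk, and let $R_n^{pp}$ be the smallest such risk obtainable by post-processing the posterior under the prior $IW_p(I_p,2p+3)$. Under the spectral norm, our results give
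$$
c\,(R_n+n^{-1})\ \le\ R_n^{pp}\ \le\ C\,\{R_n\log(2p)+n^{-1}\}.
$$
Thus, on these classes, post-processing is nearly minimax unless the data permit an error much smaller than $1/n$. The upper bound extends to every seminorm, and the lower bound to every unitarily invariant norm. We also show that $R_n$ agrees, up to a factor of order $\log(2p)$, with the minimax risk of denoising a matrix in Gaussian white noise, however large $p/n$ is.

The main argument constructs no separated sets. By duality, if no projection of a certain form is accurate, then the class carries a prior with Gaussian-type exponential moments and a large expected loss. We repeatedly replace this prior by the law of its posterior mean. Each replacement moves the parameter by at most a multiple of $R_n$ and essentially halves its squared Frobenius norm. This scheme is inspired by the fractional expectation threshold theorem of Frankston, Kahn, Narayanan and Park (2021) and its Bayesian proof by Mossel, Niles-Weed, Sun and Zadik (2022). The halving step bounds a conditional mean by mutual information, as in Russo and Zou (2016).

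Section 2 defines the post-processed posterior. Section 3 states its minimax properties and its limits, and Section 4 gives examples. The proofs are in the supplementary material following the conclusion.

## 2 Post-Processed Posterior

Let $X_1,\ldots,X_n$ be independent $N_p(0,\Sigma_0)$ vectors with $n\ge4$. Write $\mathbb X_n$ for the $n\times p$ data matrix and $S_n=\mathbb X_n^T\mathbb X_n/n$. On the space $\mathcal S_p$ of symmetric matrices, $\langle A,B\rangle=\mathrm{tr}(AB)$, and $\|\cdot\|_F$ and $\|\cdot\|$ are the Frobenius and spectral norms. Fix $0<M_1<M_0$ and put
$$
\mathcal W_p=\{\Sigma:M_1I_p\le\Sigma\le M_0I_p\},\qquad \mu=\frac{M_0+M_1}2,\qquad \rho=\frac{M_0-M_1}2 .
$$

**Definition 2.1.** A set $\Theta\subset\mathcal W_p$ is a *symmetric convex class* if $T=\Theta-\mu I_p$ is closed and convex, $T=-T$, and $\rho I_p\in T$. We write $d\le p(p+1)/2$ for the dimension of the span of $T$.

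For example, let $L\subset\mathcal S_p$ be a subspace containing $I_p$, and let $(q_j)$ be any family of seminorms vanishing at $I_p$. Then $\{\Sigma\in\mathcal W_p\cap L:q_j(\Sigma)\le1\text{ for all }j\}$ is a symmetric convex class. This includes banded and bandable matrices, covariance graph models, $\ell_1$ bounds on the off-diagonal part of each row, and Toeplitz matrices with prescribed decay of the autocovariances.

The loss is an arbitrary seminorm $\ell$ on $\mathcal S_p$. For $A$ in $\mathcal A=\{A\in\mathcal S_p:\|A\|\le n\}$ and a finite positive measure $Q$ on $\mathcal A$, let
$$
e_A(H)=\exp(-\|A\|_F^2/n)\cosh\langle A,H\rangle,\qquad \psi_Q(H)=\int e_A(H)\,dQ(A).
$$
We define $\Omega_n\ge0$ by the linear program
$$
\Omega_n^2=\min\{Q(\mathcal A):\ \psi_Q(H)\ge\ell(H)^2\text{ for all }H\in T\}.\tag{1}
$$
A sufficiently large mass at $A=0$ is feasible, and the minimum is attained by weak compactness. Let $\psi=\psi_Q$ for a minimizer $Q$. This function is even and convex.

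The procedure has two steps.

**Step 1. (Initial posterior computing step)** Take the prior $IW_p(aI_p,\nu)$, with density proportional to $|\Sigma|^{-\nu/2}\exp\{-a\,\mathrm{tr}(\Sigma^{-1})/2\}$, where $a>0$ and $\nu\ge2p+2$ is an integer. Draw $\Sigma$ from the posterior $IW_p(aI_p+nS_n,\nu+n)$, and set
$$
m=n+\nu-2p-2\ge n,\qquad Z=(m\Sigma-aI_p)/n .
$$
The posterior mean of $Z$ is $S_n$. We call $a=1$, $\nu=2p+3$ the default prior. It gives $m=n+1$.

**Step 2. (Post-processing step)** With the constant $c_0\in(0,1/2]$ of Lemma S.1, choose measurably
$$
\hat B\in\mathop{\rm argmin}_{B\in\mu I_p+2T}\psi\{c_0(Z-B)\},\qquad
f_\psi(\Sigma)\in\mathop{\rm argmin}_{B\in\Theta}\ell(B-\hat B).\tag{2}
$$
Both problems are convex, and $f_\psi(\Sigma)$ is a positive definite member of $\Theta$.

Throughout, $c$ and $C$ denote positive constants that depend only on $M_0$, $M_1$ and $a$, and may change from line to line.

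## 3 Properties of Post-Processed Posterior

### 3.1 Minimax Convergence Rates

For any nonempty $\Theta\subset\mathcal W_p$, define the minimax risk and the maximal P-risk of $f$ by
$$
R_n^2=\inf_{\hat\Sigma}\sup_{\Sigma_0\in\Theta}E_{\Sigma_0}\,\ell(\hat\Sigma-\Sigma_0)^2,\qquad
\mathcal R(f)^2=\sup_{\Sigma_0\in\Theta}E_{\Sigma_0}E[\ell\{f(\Sigma)-\Sigma_0\}^2\mid\mathbb X_n].
$$
Let $R_n^{pp}=\inf_f\mathcal R(f)$. The infimum is over all measurable $\mathcal S_p$-valued functions, which may depend on $n,p,a,\nu,\Theta$ and $\ell$, but not on the data. By Jensen's inequality, $R_n$ bounds the P-risk from below for every prior and every post-processing function. In particular, $R_n\le R_n^{pp}$.

Let $R_n^G$ be the analogue of $R_n$ when one observes $\Sigma_0+n^{-1/2}G$, where $G$ is a standard Gaussian element of $\mathcal S_p$. The first theorem identifies the benchmark.

**Theorem 3.1.** For every symmetric convex class and every seminorm,
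$$
\frac{c\,\Omega_n}{\log(2d)}\le R_n\le C\,\Omega_n,\qquad \frac{c\,\Omega_n}{\log(2d)}\le R_n^G\le C\,\Omega_n .
$$

**Theorem 3.2.** For every symmetric convex class and every seminorm, with $r=\max_{\Sigma\in\Theta}\ell(\Sigma)$,
$$
\mathcal R(f_\psi)\le C\Big\{\Omega_n+\frac r{(nm)^{1/2}}\Big\}\le C\Big\{R_n\log(2d)+\frac r{(nm)^{1/2}}\Big\}.
$$

The last term arises because a posterior draw misstates the overall scale of the matrix by a relative amount of order $(nm)^{-1/2}$. The next theorem shows that this error cannot be corrected.

**Theorem 3.3.** If $\Theta\subset\mathcal W_p$ contains $sI_p$ for all $s\in[M_1,M_0]$, then $R_n^{pp}\ge c\,\ell(I_p)(nm)^{-1/2}$ for every seminorm.

**Corollary 3.4.** Let $\Theta$ be a symmetric convex class. For every unitarily invariant norm,
$$
c\Big\{R_n+\frac{\ell(I_p)}{(nm)^{1/2}}\Big\}\le R_n^{pp}\le C\Big\{R_n\log(2d)+\frac{\ell(I_p)}{(nm)^{1/2}}\Big\}.
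$$
For every seminorm, $R_n^{pp}\le C\{\log(2d)+(p/m)^{1/2}\}R_n$.

In particular, if $p\le n$, or if the prior has $\nu\ge3p$, post-processing is minimax up to a factor of order $\log(2d)$ for all symmetric convex classes and all seminorms.

### 3.2 Other Classes and Losses

Under the Frobenius norm, neither convexity nor symmetry is needed. The logarithm is replaced by a constant factor in the sample size.

**Theorem 3.5.** Let $\Theta$ be any nonempty closed subset of $\mathcal W_p$, and let $\ell=\|\cdot\|_F$. Then
$$
R_n^{pp}\le C\Big\{R_{\lfloor cn\rfloor}+\Big(\frac p{nm}\Big)^{1/2}\Big\},
$$
where $R_0$ denotes the minimax risk without data.

Post-processing can fail for a nonlinear functional, and also for a seminorm on a nonconvex class.

**Theorem 3.6.** Suppose that $n\ge C$, $p$ is even and $p\ge Cn^2m$, with $C$ sufficiently large.

(i) The functional $\phi(\Sigma_0)=\mathrm{tr}(\Sigma_0^2)/p$ can be estimated from the data with root mean squared error at most $C/n$ over $\mathcal W_p$. Every function of one posterior draw has maximal root mean squared error at least $c$.

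(ii) For $\ell(H)=|H_{11}|$, there is a closed set $\Theta\subset\mathcal W_p$ with $R_n\le C/n$ and $R_n^{pp}\ge c\,n^{-1/2}$.

With the default prior and $p$ of order $n^3$, part (ii) shows that the comparison with $R_n$ in Theorem 3.2 does not extend to arbitrary classes.

## 4 Examples

In this section, $\ell$ is the spectral norm.

### 4.1 Banded and bandable covariances

We check that (1) recovers the familiar rates without an extra logarithm. Let $B_k$ be the banding operator, $k\ge1$, and suppose that $\|H-B_k(H)\|\le\beta$ on $T$. The matrix $B_k(H)$ is block tridiagonal with blocks of size at most $k$. Taking $1/4$-nets in the blocks gives
$$
\|H\|\le\beta+6x,\qquad x=\max_{j\le N}|\langle A_j,H\rangle|,
$$
where $\|A_j\|_F\le1$ and $N\le3p\cdot81^k$.

Put $u=\log(2N)$, $\lambda=(nu)^{1/2}$ and $t=2u/\lambda$. If $u\le n$, then $\lambda A_j\in\mathcal A$. Since $y^2\le e^y$ for $y\ge0$,
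$$
x^2\le2t^2+2\lambda^{-2}e^{\lambda(x-t)}\le2t^2e_0(H)+4\lambda^{-2}e^{-u}\sum_je_{\lambda A_j}(H).
$$
The coefficients on the right sum to at most $Cu/n$. If $u>n$, we use $\Omega_n\le\rho$ instead. In both cases, Theorem 3.2 gives
$$
\mathcal R(f_\psi)^2\le C\Big(\beta^2+\frac{k+\log p}n\Big).
$$
For banded covariances, $\beta=0$, and this matches the lower bound of Lee, Lee and Lee (2020) in the range where that bound applies. For bandable covariances, $\beta$ is of order $k^{-\alpha}$, and optimizing $k$ gives the rate $n^{-2\alpha/(2\alpha+1)}+(\log p)/n$ of Cai, Zhang and Zhou (2010).

### 4.2 Stationary moving averages

Let $\Theta$ consist of the $k$-banded Toeplitz matrices in $\mathcal W_p$, with $1\le k\le p/2$. Averaging a diagonal of $S_n$ estimates the corresponding autocovariance without bias and with variance at most $C/(np)$. Summing over the diagonals gives $R_n\le Ck(np)^{-1/2}$. For the default prior, Theorem 3.3 therefore gives
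$$
R_n^{pp}/R_n\ge c\,k^{-1}(p/n)^{1/2}.
$$
Hence every post-processing function is suboptimal when $p/(nk^2)\to\infty$.

## 5 Conclusion

For symmetric convex covariance classes and unitarily invariant norms, we have determined the best risk of a post-processed inverse-Wishart posterior up to a logarithmic factor. It is the minimax risk plus the cost of the scale error in one draw. The upper bound holds for all seminorms and is attained by a projection.

Several questions remain. We do not know whether the logarithm in Corollary 3.4 is needed, and it is substantial when $p$ is exponential in $n$. Convex classes without symmetry are covered only under the Frobenius norm. The program (1) is infinite-dimensional, and we make no general claim about its computational cost. Finally, our results concern risk and do not address the coverage of credible sets.

## Supplementary Material: Proofs

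### S.1 Standard facts

For a standard Gaussian vector $x$ and a symmetric matrix $F$ with $\|F\|\le1/4$, diagonalization gives
$$
E\exp(x^TFx-\mathrm{tr}F)\le\exp(2\|F\|_F^2).\tag{3}
$$

Let $P_\Sigma$ be the law of either the sample or the white noise observation. For $\Sigma,\Sigma'\in\mathcal W_p$ and $\Delta=\Sigma-\Sigma'$,
$$
\mathrm{KL}(P_\Sigma\,\|\,P_{\Sigma'})\le Kn\|\Delta\|_F^2,\qquad K=\max(1,M_1^{-2})/2.\tag{4}
$$
For the sample, this holds because the two directed divergences sum to $(n/2)\,\mathrm{tr}(\Sigma^{-1}\Delta\Sigma'^{-1}\Delta)$.

We use the entropy inequality $\int g\,dP'\le\mathrm{KL}(P'\|P)+\log\int e^g\,dP$. We write $\mathsf I$ for mutual information, and recall that $\mathsf I(U;Y)\le E\,\mathrm{KL}(P_{Y|U}\|P)$ for any fixed law $P$.

We also use Le Cam's two-point bound. If two priors are supported on sets at loss distance at least $\Delta_0$, and their marginal laws are within total variation $v$, then every estimator has maximal expected loss at least $\Delta_0(1-v)/2$.

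### S.2 The noise in one posterior draw

In the next lemma, probabilities refer jointly to the data and the draw.

**Lemma S.1.** There is $c_0\in(0,1/2]$, depending only on $M_0$ and $a$, with the following property. For every $\Sigma_0\in\mathcal W_p$, we can represent
$$
Z=\tau\Sigma_0+\upsilon I_p+\xi
$$
with random scalars $\tau,\upsilon$ and an event $\mathcal E$, all independent of the data and with a law not depending on $\Sigma_0$, such that
$$
E\{(\tau-1)^2+\upsilon^2\}\le\frac C{nm},\qquad P(\mathcal E^c)\le\min\Big(\frac12,\frac C{nm}\Big),
$$
$$
E\{\exp(c_0\langle A,\xi\rangle)\mid\mathcal E\}\le\exp(\|A\|_F^2/n)\qquad(A\in\mathcal A).\tag{5}
$$
Inequality (5) also holds, without conditioning, for $\xi=S_n-\Sigma_0$ and for $\xi=n^{-1/2}G$.

*Proof.* Let $V$ be independent of the data, with $mV^{-1}\sim W_{n+p}(m+n+p+1,I)$. Let $\tilde X$ be $\mathbb X_n$ stacked above $a^{1/2}I_p$.

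If $W\sim W_k(N,I)$ and $B$ is $k\times j$ of rank $j$, then $(B^TW^{-1}B)^{-1}\sim W_j\{N-k+j,(B^TB)^{-1}\}$ (Muirhead 1982, Theorem 3.2.11). Hence, given the data, $\tilde X^TV\tilde X/m$ has the posterior distribution.

Partition $V$ into blocks of sizes $n$ and $p$, and put
$$
\tau=\mathrm{tr}V_{11}/n,\qquad\tau_2=\mathrm{tr}V_{22}/p,\qquad\upsilon=a(\tau_2-1)/n.
$$
The representation holds with $\xi=\xi_1+\xi_2+\xi_3$, where
$$
\xi_1=\frac{\mathbb X_n^TV_{11}\mathbb X_n}n-\tau\Sigma_0,\quad
\xi_2=\frac{a^{1/2}}n(\mathbb X_n^TV_{12}+V_{21}\mathbb X_n),\quad
\xi_3=\frac an(V_{22}-\tau_2I_p).
$$
The inverse-Wishart moments are $EV_{ii}=1$, $\mathrm{var}(V_{ii})=2/(m-2)$ and $\mathrm{cov}(V_{ii},V_{jj})=2/\{(m+1)(m-2)\}$ for $i\ne j$. Since $m\ge n\ge4$, they give the bound on $\tau$ and $\upsilon$.

Let $\mathcal E=\{\|V_{11}\|\le60,\ \tau_2\le8\}$. We have $mV_{11}^{-1}\sim W_n(m+n+1,I)$. A $k\times(k+j)$ standard Gaussian matrix $\Gamma$ with $j\ge4$ satisfies
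$$
P\{\|\Gamma^\dagger\|\ge et(k+j)^{1/2}/(j+1)\}\le t^{-(j+1)}\qquad(t\ge1),
$$
where $\Gamma^\dagger$ is the pseudoinverse (Halko, Martinsson and Tropp 2011, Proposition 10.4). Taking $t=2$ gives $P(\|V_{11}\|>60)\le2^{-m}$.

Each $V_{ii}$ is distributed as $m/\chi^2_{m+2}$. For $k=\lceil m/4\rceil$, Jensen's inequality gives
$$
E\tau_2^k\le\prod_{j=0}^{k-1}\frac m{m-2j}\le2^k,
$$
so $P(\tau_2>8)\le2^{-m/2}$. This proves the bound on $P(\mathcal E^c)$.

For (5), we may conjugate $V$ by $\mathrm{diag}(I_n,O)$, where $O$ is an independent Haar orthogonal matrix. This changes neither the law of $V$ nor the event $\mathcal E$. We condition on $V\in\mathcal E$ and average over the data and $O$. For $F\ge0$, convex $g$ and $z\sim N_p(0,I)$,
$$
Eg(O^TFO)\le Eg\{(\mathrm{tr}F/p)\,zz^T\}.\tag{6}
$$
Indeed, $O^TFO$ is a convex combination of matrices $(\mathrm{tr}F)oo^T$ with $o$ uniform on the sphere, and $p\,oo^T=E(zz^T\mid z/|z|=o)$.

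Let $\|A\|\le cn$ with $c$ small. We bound the three terms separately.

- The variable $\langle A,\xi_1\rangle$ is a centred Gaussian quadratic form with matrix $V_{11}\otimes\Sigma_0^{1/2}A\Sigma_0^{1/2}/n$. By (3), $Ee^{\langle A,\xi_1\rangle}\le\exp(C\|A\|_F^2/n)$.

- Since $V_{21}V_{11}^{-1}V_{12}\le V_{22}$, we have $\mathrm{tr}(V_{21}V_{12})\le480p$. Integrating over the data, and then using (6) and (3), gives
$$
Ee^{\langle A,\xi_2\rangle}\le E\exp\{2aM_0n^{-2}\mathrm{tr}(O^TV_{21}V_{12}OA^2)\}\le E\exp(Cz^TA^2z/n^2)\le\exp(C\|A\|_F^2/n^2).
$$

- By (6) and (3),
$$
Ee^{\langle A,\xi_3\rangle}\le E\exp\{a\tau_2(z^TAz-\mathrm{tr}A)/n\}\le\exp(C\|A\|_F^2/n^2).
$$

Hölder's inequality now gives (5) for small $c_0$. The matrix $S_n-\Sigma_0$ is $\xi_1$ with $V_{11}=I_n$, and the white noise case is immediate. ∎

### S.3 Proofs of Theorems 3.1 and 3.2

**Lemma S.2.** If $0<t<\Omega_n$, there is a random matrix $\eta\in T$ such that $E\ell(\eta)^2\ge t^2$ and
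$$
Ee^{\langle A,\eta\rangle}\le2\exp(\|A\|_F^2/n)\qquad(A\in\mathcal A).\tag{7}
$$

*Proof.* For each probability measure $Q$ on $\mathcal A$, the measure $t^2Q$ is infeasible in (1). Thus $\max_{H\in T}\{\ell(H)^2-t^2\psi_Q(H)\}>0$.

The function $\ell(H)^2-t^2e_A(H)$ is continuous on the compact set $T\times\mathcal A$. The minimax theorem for mixed strategies therefore gives a probability measure $P_0$ on $T$ with
$$
\int\ell^2\,dP_0\ge t^2\Lambda,\qquad\Lambda=\max_{A\in\mathcal A}\int e_A\,dP_0 .
$$
Here $\Lambda\ge1$ because $e_0=1$. With probability $1/\Lambda$, let $\eta$ be a draw from $P_0$ multiplied by a uniform random sign. Otherwise let $\eta=0$. Then $E\ell(\eta)^2\ge t^2$ and $Ee^{\langle A,\eta\rangle}\le1+\exp(\|A\|_F^2/n)$. ∎

**Lemma S.3.** Let $R$ denote either $R_n$ or $R_n^G$. Then
$$
\ell(H)\le4R\{1+(2Kn)^{1/2}\|H\|_F\}\qquad(H\in T).\tag{8}
$$
Moreover, every random $\eta\in T$ satisfying (7) has $\{E\ell(\eta)^2\}^{1/2}\le CR\log(2d)$.

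*Proof.* Put $t=\min\{1,(2Kn\|H\|_F^2)^{-1/2}\}$. By (4) and Pinsker's inequality, the laws at $\mu I_p$ and $\mu I_p+tH$ are within total variation $1/2$. The two-point bound gives $R\ge t\ell(H)/4$, which proves (8).

*An information bound.* Let $\kappa=\min(1/2,1/\rho)$. For any random variable $Y$, the matrix $h=E(\eta\mid Y)$ lies in $T$ by convexity. Thus $\|h\|\le\rho$, and $A=\kappa nh$ lies in $\mathcal A$. For each value of $Y$, the entropy inequality and (7) give
$$
\kappa n\|h\|_F^2\le\mathrm{KL}(P_{\eta|Y}\|P_\eta)+\log2+\kappa^2n\|h\|_F^2 .
$$
Taking expectations,
$$
nE\|E(\eta\mid Y)\|_F^2\le\frac2\kappa\{\mathsf I(\eta;Y)+1\}.\tag{9}
$$

*The iteration.* Let $\delta=\{\kappa/(4K)\}^{1/2}\le1$ and $\eta_0=\eta$. Given all variables constructed so far, generate
$$
Y_j\sim P_{\mu I_p+\delta\eta_j},\qquad\text{and set}\qquad\eta_{j+1}=E(\eta_j\mid Y_j).
$$
All $\eta_j$ lie in $T$, so all the parameters used lie in $\Theta$. The sequence $\eta,Y_0,Y_1,\ldots$ is a Markov chain.

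We claim that $\eta_{j+1}=E(\eta\mid Y_j)$. This is the definition when $j=0$. For $j\ge1$, it follows by induction from
$$
E(\eta\mid Y_j)=E\{E(\eta\mid Y_{j-1})\mid Y_j\}=E(\eta_j\mid Y_j).
$$

*The Frobenius norm contracts.* Put $s_j=nE\|\eta_j\|_F^2$. Data processing and (4) give
$$
\mathsf I(\eta;Y_j)\le\mathsf I(\eta_j;Y_j)\le E\,\mathrm{KL}(P_{\mu I_p+\delta\eta_j}\|P_{\mu I_p})\le K\delta^2s_j .
$$
By (9), $s_{j+1}\le s_j/2+2/\kappa$.

Let $A_1,\ldots,A_d$ be an orthonormal basis of the span of $T$. Applying (7) at $\pm n^{1/2}A_i\in\mathcal A$ and using $x^2\le2\cosh x$ gives $s_0\le4ed\le11d$. Hence $s_J\le1+4/\kappa$ for $J=\lceil\log_2(11d)\rceil$. By (8), $\{E\ell(\eta_J)^2\}^{1/2}\le CR$.

*Each step is short.* Let $\hat\Sigma$ be any estimator, with maximal root mean squared risk $R'$, and put $\hat\eta=\{\hat\Sigma(Y_j)-\mu I_p\}/\delta$. Conditional Jensen's inequality gives
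$$
E\ell(\eta_{j+1}-\hat\eta)^2\le E\ell(\eta_j-\hat\eta)^2\le(R'/\delta)^2 .
$$
Taking the infimum over estimators, $\{E\ell(\eta_j-\eta_{j+1})^2\}^{1/2}\le2R/\delta$. Summing over $j<J$,
$$
\{E\ell(\eta)^2\}^{1/2}\le2JR/\delta+CR\le CR\log(2d).\qquad∎
$$

*Proof of Theorem 3.1.* Lemmas S.2 and S.3 give both lower bounds.

For the upper bounds, consider any matrix $Z=B_0+\xi$ with $B_0\in\mu I_p+2T$, and define $\hat B$ by (2). The matrix $H=c_0(\hat B-B_0)/2$ lies in $2c_0T\subset T$. By feasibility, convexity and evenness of $\psi$, and then by minimality of $\hat B$,
$$
\frac{c_0^2}4\ell(\hat B-B_0)^2\le\psi(H)\le\frac12\psi\{c_0(Z-\hat B)\}+\frac12\psi(c_0\xi)\le\psi(c_0\xi).\tag{10}
$$
If $\xi$ satisfies (5), then $Ee_A(c_0\xi)\le1$ for all $A\in\mathcal A$, so $E\psi(c_0\xi)\le\Omega_n^2$. Apply this with $B_0=\Sigma_0$, and with $S_n$ or $\Sigma_0+n^{-1/2}G$ in place of $Z$. ∎

*Proof of Theorem 3.2.* Use Lemma S.1, and put
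$$
B_0=\tau\Sigma_0+\upsilon I_p,\qquad\mathcal E'=\mathcal E\cap\{M_0|\tau-1|+|\upsilon|\le\rho\}.
$$
By Chebyshev's inequality, $P(\mathcal E'^c)\le C/(nm)$.

Since $\rho I_p\in T$, we have $\Theta\subset(M_0/\rho)T$. On $\mathcal E'$ it follows that $B_0-\Sigma_0\in T$, so $B_0\in\mu I_p+2T$. By (10) and (5),
$$
E\{\ell(\hat B-B_0)^2;\mathcal E'\}\le4\Omega_n^2/c_0^2 .
$$
Since $\ell(\Sigma_0)\le r$ and $\ell(I_p)\le r/M_0$, we also have $E\ell(B_0-\Sigma_0)^2\le Cr^2/(nm)$.

Finally, $\ell\{f_\psi(\Sigma)-\Sigma_0\}$ is at most $2\ell(\hat B-\Sigma_0)$, and it is also at most $2r$. Using the former bound on $\mathcal E'$ and the latter on its complement proves the first inequality. The second follows from Theorem 3.1. ∎

### S.4 Proofs of Theorem 3.3 and Corollary 3.4

Let $\bar P_{\Sigma_0}$ be the marginal law of one posterior draw when the true covariance is $O\Sigma_0O^T$ and $O$ is Haar distributed.

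**Lemma S.4.** If $p\ge16n$, $\Sigma_0,\Sigma_0'\in\mathcal W_p$ and $\Delta=\Sigma_0-\Sigma_0'$, then
$$
\|\bar P_{\Sigma_0}-\bar P_{\Sigma_0'}\|_{TV}\le e^{-p/32}+\frac{Cm^{1/2}}p\big(n^{1/2}|\mathrm{tr}\Delta|+n\|\Delta\|_F\big).
$$

*Proof.* Both laws are orthogonally invariant, so it suffices to compare the laws of the eigenvalues of the draw. These do not depend on $O$.

Let $s_1,\ldots,s_n$ be the ordered eigenvalues of $\mathbb X_n\mathbb X_n^T$, and put $w_i=a/(a+s_i)$ and $N=m+p+1$. Given the data, $\Sigma^{-1}\sim W_p\{N,(aI_p+nS_n)^{-1}\}$. Hence the eigenvalues of $a\Sigma^{-1}$ have the law of the nonzero eigenvalues of
$$
M_w=\sum_{i=1}^nw_iz_iz_i^T+\Gamma\Gamma^T,
$$
where the $z_i\in\mathbb R^N$ and the $N\times(p-n)$ matrix $\Gamma$ are independent and standard Gaussian.

We first show that, if all $s_i$ and $s_i'$ are at least $M_1p/4$, then
$$
\|\mathrm{Law}(M_w)-\mathrm{Law}(M_{w'})\|_{TV}\le Cm^{1/2}|s-s'|/p,\tag{11}
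$$
where $|\cdot|$ is the Euclidean norm.

Put $\gamma_i=\frac12\log(w_i'/w_i)$ and $w_i(t)=w_ie^{2\gamma_it}$ for $t\in[0,1]$. Then $|\gamma|\le C|s-s'|/p$ and $w_i(t)\le C/p$. Also,
$$
\frac d{dt}M_{w(t)}=2D,\qquad D=\sum_i\gamma_iw_i(t)z_iz_i^T .
$$
Let $W=\Gamma^T\Gamma$ and $\Pi=\Gamma W^{-1}\Gamma^T$. The projection $I-\Pi$ has rank $q=m+n+1$. Consider the vector field on the Gaussian variables given by
$$
\dot z_i=\gamma_i(I-\Pi)z_i,\qquad\dot\Gamma=D\Gamma W^{-1}.
$$
The derivative of $M_{w(t)}$ along this field is
$$
(I-\Pi)D+D(I-\Pi)+D\Pi+\Pi D=2D.
$$
For a smooth compactly supported $g$, Gaussian integration by parts therefore gives
$$
\frac d{dt}Eg(M_{w(t)})=E\{g(M_{w(t)})(\delta_1+\delta_2)\},
$$
where
$$
\delta_1=\sum_i\gamma_i\{|(I-\Pi)z_i|^2-q\},\qquad\delta_2=\mathrm{tr}(\Gamma^T\dot\Gamma)-\mathrm{div}_\Gamma\dot\Gamma .
$$
To justify this step, note that the field is smooth outside the set where $\Gamma$ loses rank. That set has codimension $q+1$, so almost every coordinate line avoids it. The field and its first derivatives are bounded by a polynomial times $1+\mathrm{tr}W^{-1}$, which is integrable because $q\ge9$.

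The derivative of $D\Gamma W^{-1}$ with respect to $\Gamma$ in the direction $U$ is
$$
D(I-\Pi)UW^{-1}-D\Gamma W^{-1}U^T\Gamma W^{-1}.
$$
Taking the trace of this linear map gives
$$
\delta_2=\mathrm{tr}(DF),\qquad F=\Pi+\Gamma W^{-2}\Gamma^T-(\mathrm{tr}W^{-1})(I-\Pi).
$$
Since $E\,\mathrm{tr}W^{-1}=(p-n)/(q-1)$, the expected nuclear norm of $F$ is at most $3p$. As $F$ and $\Pi$ are independent of the $z_i$,
$$
E|\delta_1|\le(2q)^{1/2}|\gamma|,\qquad E|\delta_2|\le3p\sum_i|\gamma_i|w_i(t)\le Cn^{1/2}|\gamma| .
$$
Integration over $t$ proves (11).

Now couple the two data matrices as $X_0\Sigma_0^{1/2}$ and $X_0\Sigma_0'^{1/2}$, with $X_0$ standard Gaussian. The smallest singular value of $X_0$ is below $p^{1/2}-n^{1/2}-u$ with probability at most $e^{-u^2/2}$ (Davidson and Szarek 2001). Taking $u=p^{1/2}/4$, the condition for (11) holds with probability at least $1-e^{-p/32}$. By the Hoffman–Wielandt inequality,
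$$
E|s-s'|^2\le E\|X_0\Delta X_0^T\|_F^2=n(\mathrm{tr}\Delta)^2+n(n+1)\|\Delta\|_F^2 .
$$
Averaging (11) completes the proof. ∎

*Proof of Theorem 3.3.* Compare $\mu I_p$ and $(\mu+t)I_p$, where $t=c_1(nm)^{-1/2}\le\rho$ and $c_1$ is a small constant.

If $p\ge16n$, Lemma S.4 bounds the total variation between the laws of the draws by $e^{-2}+Cc_1\le1/2$. If $p<16n$, then (4) bounds the divergence between the laws of the data by $16Kc_1^2$. Pinsker's inequality and data processing again bound the total variation by $1/2$. In both cases, the two-point bound gives $R_n^{pp}\ge t\,\ell(I_p)/4$. ∎

*Proof of Corollary 3.4.* For a unitarily invariant norm, $r=M_0\ell(I_p)$. The first claim then follows from Theorems 3.2 and 3.3 and $R_n\le R_n^{pp}$.

For any seminorm, the inclusion $\Theta\subset(M_0/\rho)T$ and (8) give $r\le C(np)^{1/2}R_n$. Substituting this in Theorem 3.2 proves the second claim. ∎

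### S.5 Proof of Theorem 3.5

We use post-processing functions with values in the convex hull of $\Theta$. The event $\mathcal E^c$ of Lemma S.1 then contributes at most $Cp/(nm)$ to the squared risk. It therefore suffices to treat the experiment in which $Z$ is conditioned on $\mathcal E$. With the parameter denoted by $\theta$, this experiment has the form
$$
Z=\theta+b+\xi,\qquad b=(\tau-1)\theta+\upsilon I_p,\qquad E\|b\|_F^2\le Cp/(nm),
$$
and $\xi$ satisfies (5) given $\theta$.

The experiment is dominated, the action space is compact and the loss is continuous. Hence its minimax risk is the supremum of the Bayes risks over finitely supported priors (Le Cam 1986, Chapter 2). Randomized rules are unnecessary, by Jensen's inequality.

Fix such a prior. Let $(\theta',b',\xi')$ be a conditionally independent copy of $(\theta,b,\xi)$ given $Z$. The Bayes risk equals $s/2$, where $s=E\|\theta-\theta'\|_F^2$.

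Given these variables, generate independent samples $Y$ and $Y'$ of size $n'=\lfloor cn\rfloor$ from $N_p(0,\theta)$ and $N_p(0,\theta')$. Put $U=(Y,Y')$ and $h=E(\theta-\theta'\mid U)$. Estimating $\theta$ and $\theta'$ separately shows that
$$
s-E\|h\|_F^2=E\|\theta-\theta'-h\|_F^2\le4R_{n'}^2.\tag{12}
$$

We have $\theta-\theta'=(\xi'-\xi)+(b'-b)$, and exchanging the two copies changes the sign of $h$. Hence
$$
E\|h\|_F^2=-2E\langle h,\xi\rangle-2E\langle h,b\rangle .
$$
Let $\beta=\min\{c_0/8,1/(2\rho)\}$, so that $-\beta nh\in\mathcal A$. The entropy inequality, applied conditionally on $\theta$, and (5) give
$$
-c_0\beta n\,E\langle h,\xi\rangle\le\mathsf I(\xi;U\mid\theta)+\beta^2nE\|h\|_F^2 .
$$
Comparing the law of $U$ with that of two independent samples from $N_p(0,\theta)$, and using (4), gives $\mathsf I(\xi;U\mid\theta)\le Kn's$. Also, $2|\langle h,b\rangle|\le\|h\|_F^2/4+4\|b\|_F^2$. Together, these bounds yield
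$$
E\|h\|_F^2\le\frac{4Kn'}{c_0\beta n}\,s+\frac{Cp}{nm}.
$$
For small $c$, the first term is at most $s/2$. Then (12) gives $s\le8R_{n'}^2+Cp/(nm)$. ∎

### S.6 Proof of Theorem 3.6

(i) We use the usual U-statistic (see Chen, Zhang and Zhong 2010),
$$
\hat\phi=\frac1{pn(n-1)}\sum_{i\ne j}(X_i^TX_j)^2 .
$$
It is unbiased. Since $\mathrm{var}(X_1^T\Sigma_0X_1)=2\,\mathrm{tr}\Sigma_0^4$ and $E(X_1^TX_2)^4\le9(\mathrm{tr}\Sigma_0^2)^2$, Hoeffding's variance formula gives
$$
\mathrm{var}(\hat\phi)\le C\{(np)^{-1}+n^{-2}\}\le Cn^{-2}.
$$

Let $D_0$ be diagonal, with half of its diagonal entries equal to $M_0$ and half equal to $M_1$. Then $\mathrm{tr}(D_0-\mu I_p)=0$, so Lemma S.4 gives
$$
\|\bar P_{D_0}-\bar P_{\mu I_p}\|_{TV}\le e^{-p/32}+Cn(m/p)^{1/2}\le1/8 .
$$
On the other hand, $\phi(OD_0O^T)-\phi(\mu I_p)=\rho^2$ for every orthogonal $O$. The two-point bound proves (i).

(ii) Let $\Sigma_*$ be $\mu I_p$ with $t=c_1n^{-1/2}$ added to its $(1,1)$ entry. Put $\Theta=\{\Sigma_*\}\cup\Theta_1$, where
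$$
\Theta_1=\{OD_0O^T:\ O\text{ orthogonal},\ |(OD_0O^T)_{11}-\mu|\le1/n\}.
$$
For Haar $O$, the entry $(OD_0O^T)_{11}$ has mean $\mu$ and variance $2\rho^2/(p+2)$. Thus $\Theta_1$ has probability at least $7/8$.

For small $c_1$, (4) shows that the laws of the draw at $\Sigma_*$ and $\mu I_p$ are within total variation $1/4$. Therefore the point mass at $\Sigma_*$ and the Haar prior conditioned on $\Theta_1$ give marginal laws within $1/4+1/8+1/8=1/2$. Their supports are at $\ell$-distance at least $t-1/n\ge t/2$. Hence $R_n^{pp}\ge t/8$.

From the data, estimate $\Sigma_0$ by $\mu I_p$ if $\hat\phi>\mu^2+\rho^2/2$, and by $\Sigma_*$ otherwise. We have $\phi=\mu^2+\rho^2$ on $\Theta_1$ and $\phi(\Sigma_*)\le\mu^2+C/p$. By Chebyshev's inequality, the decision is wrong with probability at most $Cn^{-2}$. The loss is at most $1/n$ when the decision is right and at most $C$ otherwise. Hence $R_n\le C/n$. ∎
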